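# Unequal Transmit Powers and the Algebraic Connectivity of Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the connectivity of a wireless network when its nodes do not all transmit with exactly the same power. The $N$ nodes are uniform in a disc and have mean degree $d$, with $\log N\ll d\le\sqrt N$. They access at least a constant times $d$ channels at random, and each range may exceed the nominal one by a small fixed fraction $\eta$. Connectivity is the smallest real part of a nonzero eigenvalue of the expected Laplacian. With a common power it is $O(d^2/N)$. We prove that, with probability tending to one, the best power assignment gives $\Theta(\eta^5d)$ and the worst gives $\exp(-\Theta(\eta^{5/2}\sqrt{N/d}))$. Three power levels suffice for both extremes. If only the lowest and highest levels are available, the exponents $5$ and $5/2$ become $6$ and $3$.

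## I. Introduction

Transmit power is the main handle that a wireless node has on the network topology. Di Lorenzo and Barbarossa [1] use it to steer the algebraic connectivity of the expected graph, and they show that under random medium access too much power is harmful. Each node runs their controller separately, but the model gives all nodes the same power. Once the powers differ, some links work in one direction only. If the ranges agree within a factor $1+\eta$, these are a fraction $O(\eta)$ of all links. How much can they change the connectivity?

For directed graphs, the usual measure is the generalized algebraic connectivity [2]. Its optimization by link addition is studied in [3], and the sensitivity analysis in [4] explains why it need not be monotone in the weights. Diffusion limits for geometric graphs with slowly varying ranges are derived in [5], [6]. They do not cover variation on the scale of one hop or less, which is what matters here. The closest work is by Hao and Barooah [7], who obtain a size-independent consensus rate on lattices from asymmetric link weights and treat more general graphs numerically. Link weights can favor a direction explicitly. A transmit power cannot, because it enlarges the coverage area equally in all directions.

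A direction can nevertheless emerge from a periodic arrangement of powers. This is the ratchet effect of statistical physics, from which we borrow the ideas of phase-shifted modulation [8] and harmonic mixing [9]. We know of no earlier result on the range of connectivities that individual powers can produce.

For the model of Section II, our contributions are:

1. power patterns that, for any small fixed $\eta$, raise the connectivity to the order of the degree or make it exponentially small in the network diameter;
2. bounds valid for every power assignment, which show that the dependence on $\eta$ is optimal;
3. a separation between two power levels and three, with no further gain in order beyond three.

Section II gives the model and the main theorem. Section III describes the patterns, Section IV gives the converse bounds, and Section V concludes. Proofs are in the appendices.

## II. Connectivity with Unequal Powers

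### A. Network Model

The positions $x_1,\dots,x_N$ are independent and uniform in the disc $\Omega=B(0,\ell)$. The nominal range is $1$, so the nominal degree is $d=N/\ell^2$. Node $j$ has range $r_j\in[1,1+\eta]$, which in free space means $r_j^2$ times the nominal power. Node $i$ hears
$$\mathcal N_i=\{j\ne i:|x_i-x_j|\le r_j\},\qquad d_i=|\mathcal N_i|.$$

As in [1], each node picks one of $M$ channels at random in every slot. A packet from $j\in\mathcal N_i$ reaches $i$ unless $i$ or another member of $\mathcal N_i$ picked the same channel. Hence the expected Laplacian is
$$(\bar Lf)_i=p_i\sum_{j\in\mathcal N_i}(f_i-f_j),\qquad p_i=(1-1/M)^{d_i}.\tag{1}$$
Let $\lambda(r)$ be the smallest real part among the eigenvalues of $\bar L$, after one zero is removed. It is the asymptotic rate at which $\dot f=-\bar Lf$ reaches agreement.

*Assumption A.1 (Density):* $d/\log N\to\infty$ and $d\le\sqrt N$. In particular, $N\le\ell^4$.

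*Assumption A.2 (Channels):* $M\ge d/\kappa$ for a fixed $\kappa>0$. The collision-free case $M=\infty$ is allowed.

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\kappa$ and may change between occurrences. Constants $c_\eta,C_\eta$ may also depend on $\eta$. The notation $o(1)$ refers to $N\to\infty$ with $\eta$ fixed.

For a common range, $\bar L$ is self-adjoint with respect to the weights $1/p_i$, which lie in $[1,C]$ (Appendix A). With probability tending to one,
$$c/N^2\le\lambda\le Cd^2/N.\tag{2}$$
The lower bound needs only connectedness. The upper bound follows by using a coordinate as a test function.

### B. Extreme Values of the Connectivity

Let $S$ be the set of available ranges. We consider two cases, each with its own speed $v$:

- **Case (a):** $\{1,1+\eta/2,1+\eta\}\subseteq S\subseteq[1,1+\eta]$, and $v=\eta^{5/2}$.
- **Case (b):** $S=\{1,1+\eta\}$, and $v=\eta^3$.

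**Theorem 1:** Let A.1 and A.2 hold. There are $\eta_0,c,C>0$, depending only on $\kappa$, such that for every fixed $\eta\in(0,\eta_0]$, in both cases and with probability tending to one,
$$cv^2d\le\max_{r\in S^N}\lambda(r)\le Cv^2d,\tag{3}$$
$$e^{-Cv\sqrt{N/d}}\le\min_{r\in S^N}\lambda(r)\le e^{-cv\sqrt{N/d}}.\tag{4}$$

*Proof.* See Appendix E. ∎

The assignments may depend on all node positions. By (2) and (3), an arbitrarily small power margin multiplies the connectivity by at least $c_\eta N/d$. No topology with degrees $O(d)$ can exceed order $d$, as the trace shows. By (2) and (4), slightly *raising* some powers can instead reduce the connectivity below every inverse power of $N$, even without collisions.

*Remark 1:* The gain is visible in finite time. For the fast assignment constructed below, the proof gives
$$\operatorname{osc}(e^{-t\bar L/d}f)\le Ce^{Cv\ell-cv^2t}\operatorname{osc}(f),\tag{5}$$
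where $\operatorname{osc}(f)=\max_{i,j}|f_i-f_j|$. Agreement to fixed accuracy thus takes time $t=O(\ell/v)$, which is linear in the diameter. The agreed value favors nodes near the center and is not the arithmetic mean.

## III. Power Patterns

The matrix $G=-\bar L/d$ generates a Markov chain $X_t$ that jumps from a node to one that it hears. We identify nodes with their positions and write $P_t=e^{tG}$. We will compare $X$ with jump processes in the plane, whose generators have the form
$$\mathcal Lf(x)=\int k(x,y)\,(f(y)-f(x))\,dy.\tag{6}$$

Let $K=\pi^{-1}\mathbf 1_{B(0,1)}$, and let $A_l$ be $\pi^{-1}$ times the indicator of the $l$th annulus in Table 1. Given a function $\varrho(y)$, let a fraction $h_l(\varrho(y))$ of the nodes near $y$ have a range that covers this annulus. The corresponding kernel is
$$k(x,y)=K(y-x)+\sum_lA_l(y-x)\,h_l(\varrho(y)).\tag{7}$$

**Table 1: Ratchet patterns**

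| Case | Annulus radii | Fraction of nodes |
|---|---|---|
| (a) | $(1,\,1+\eta/2]$ | $h_1=\frac23+\frac16\cos\omega\varrho$ |
| (a) | $(1+\eta/2,\,1+\eta]$ | $h_2=\frac13+\frac16\sin\omega\varrho$ |
| (b) | $(1,\,1+\eta]$ | $h_1=\frac12+\frac14(\cos2\varrho+\sin4\varrho)$ |

Here $\omega$ is a point of $\pi/4+2\pi\mathbb Z$ nearest to $2\pi/\eta$. Since $0\le h_2\le h_1\le1$, pattern (a) can be realized with three levels.

**Lemma 1:** Let $\eta$ be small and $\varrho(y)=e\cdot y$ for a unit vector $e$. There is a periodic function $\chi$, with $|\chi|\le C\eta$ and $|\chi'|\le C\eta^{1/2}$, such that
$$\mathcal L\big(\varrho+\chi(\varrho)\big)=-\big(c_0+O(\eta^{1/2})\big)v\tag{8}$$
everywhere. In case (a), $c_0=1/(18\pi^2)$. In case (b), $c_0\approx0.0127$.

*Proof.* See Appendix B. ∎

So the process drifts toward smaller $\varrho$ at a speed of order $v$. We use this in two ways.

*Example – Fast network:* Take $\varrho(y)=|y|$, but leave all ranges equal to $1$ in $B(0,1/v)$. The chain drifts to the center.

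*Example – Slow network:* Take $\varrho(y)=\min(|y|,\ell-|y|)$. The chain is trapped either at the center or at the boundary.

*Remark 2:* Since $c_0$ is small, these patterns overcome diffusion only when $\ell$ is large compared with $1/(c_0v)$. Theorem 1 is a scaling law and predicts no large effect for a few hundred nodes.

## IV. Limits of Power Control

We now show that no pattern, periodic or not, produces a speed of larger order. Let $r:\mathbb R^2\to S$ be any Borel function. For a vector $w$ with $|w|\le\eta$, let $Y^w$ be the jump process with kernel
$$k_w(x,y)=\pi^{-1}\mathbf 1\{|x-y|\le r(y)\}+4\,w\cdot(y-x)\,K(y-x).\tag{9}$$
The last term adds a drift $w$, which we will use to steer the process.

**Lemma 2:** For small $\eta$, $T_0=\eta^{-5}$ and every starting point $x$,
$$\big|\mathbb E_xY^w_{T_0}-x-wT_0\big|\le C_1vT_0,\tag{10}$$
where $C_1\ge1$ is an absolute constant.

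*Proof.* See Appendix C. ∎

The ranges can create an instantaneous drift of order $\eta$, but the first-order term averages out. With two levels, the second-order term cancels by symmetry. With more levels it survives, reduced by a factor $\eta^{1/2}$ that comes from the decay of the Fourier transform of a circle.

A steering drift of order $v$ therefore overcomes any assignment, at an entropy cost of order $v^2$ per unit time. This leads to the following bound.

**Theorem 2:** Under the hypotheses of Theorem 1, with probability tending to one, every $r\in S^N$ and all nodes $i,j$ satisfy
$$P_t(i,j)\ge\frac{c_\eta}{d}\,e^{-Cv^2t}\qquad\text{for all }t\ge2+C|x_i-x_j|/v.\tag{11}$$

*Proof.* See Appendix D. ∎

## V. Conclusions

Equality of the transmit powers is a fragile idealization in large geometric networks. Under A.1 and A.2, any small fixed tolerance allows connectivities as large in order as those of an expander, or exponentially small in the diameter. We have found both extremes up to constant factors, the lower one on a logarithmic scale. The results concern the expected Laplacian and extremal assignments. The effect of independent random power errors remains open.

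## Appendix A: Markov Chain Tools

**Regularity.** Choose $\epsilon=\epsilon_N\to0$ with $d\epsilon^4/\log N\to\infty$, and tile the plane by squares of side $\epsilon$. By Chernoff's bound, with probability tending to one, every square inside $\Omega$ contains $(1\pm\epsilon)d\epsilon^2/\pi$ nodes, and every other square obeys the same upper bound. We fix such a deployment from now on.

For every assignment, the graph is then strongly connected, $d_i\le2d$, and $p_i\ge p_0:=4^{-2\kappa}$. Denote the nonzero eigenvalues of $G$ by $-\gamma_n$, and put $\gamma=\min_n\operatorname{Re}\gamma_n=\lambda/d$.

**Eigentime identity** [10]. For a finite irreducible chain with stationary law $(\pi_j)$ and hitting times $\tau_j$, every starting state $i$ satisfies
$$\sum_j\pi_j\,\mathbb E_i\tau_j=\sum_n1/\gamma_n.\tag{12}$$

**Harris' theorem.** We use the following version, with the argument of [11].

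**Lemma 3:** Let $P$ be stochastic, $F\ge0$, and $PF\le aF+b$, with $0<a<1$ and $b>0$. Suppose that rows $i,j$ of $P$ have total variation distance at most $1-\alpha<1$ whenever $F_i+F_j\le4b/(1-a)$. Put $\Delta_{ij}=2+\frac\alpha{2b}(F_i+F_j)$. Then $P$ contracts the seminorm $\max_{i,j}|f_i-f_j|/\Delta_{ij}$ by a factor less than one that depends only on $a$ and $\alpha$.

*Proof.* Let $f$ have seminorm one, put $Z=F_i+F_j$, and couple the two rows maximally. If $Z\le4b/(1-a)$, then $|Pf_i-Pf_j|\le2-\alpha+\frac\alpha{2b}aZ$. Otherwise $|Pf_i-Pf_j|\le2+\frac\alpha{2b}\frac{1+a}2Z$, and $\frac\alpha{2b}Z\ge\frac{2\alpha}{1-a}$. In both cases the ratio to $\Delta_{ij}$ is bounded away from one. ∎

**Coupling with the plane.** Let $X^0$ be the chain with every $p_i$ replaced by $1$. Then $X$ is $X^0$ run with a clock whose speed lies in $[p_0,1]$.

Split each square inside $\Omega$ into cells of equal area, each containing one node. Set $r(y)=r_j$ on the cell of $j$, and $r(y)=1$ outside all cells. Away from the boundary, couple $X^0$ and $Y^0$ by matching jumps to node $j$ with jumps into its cell, as far as the rates allow. Each cell has area $(1+O(\epsilon))\pi/d$ and diameter at most $\sqrt2\epsilon$. So, while $Y^0=x$, the coupling breaks at a rate at most
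$$q(x)=C\epsilon+C\operatorname{area}\{y:\big||x-y|-r(y)\big|\le3\epsilon\}.\tag{13}$$
Where $r$ is constant, $q=O(\epsilon)$. In general, Fubini's theorem gives $\int_Bq\le C\Lambda^2\epsilon$ for every disc $B$ of radius $\Lambda\ge1$.

## Appendix B: Proof of Lemma 1

We work with functions of $\varrho$. Write $\langle\cdot\rangle$ for the mean over a period and $\hat A(m)=\int A(z)\cos(m\,e\cdot z)\,dz$. Split $h_l=\langle h_l\rangle+u_l$, and accordingly $\mathcal L=\mathcal L_0+V$, where
$$Vf=\sum_l\big[A_l*(u_lf)-f\,(A_l*u_l)\big].$$
The operator $\mathcal L_0$ annihilates $\varrho$ and multiplies $e^{im\varrho}$ by $-\psi(m)$. Here $\psi(m)=1-\hat K(m)+O(\eta)\ge c$ for $|m|\ge2$, and $\hat K(m)=2J_1(m)/m$, with $J_n$ the Bessel functions.

We build a corrector as in periodic homogenization [12]. Define
$$g_1=V\varrho,\qquad\chi_n=-\mathcal L_0^{-1}(g_n-\langle g_n\rangle),\qquad g_{n+1}=V\chi_n,$$
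with $\langle\chi_n\rangle=0$, and put $\chi=\chi_1+\chi_2+\chi_3$. Telescoping gives
$$\mathcal L(\varrho+\chi)=\langle g_1\rangle+\langle g_2\rangle+\langle g_3\rangle+g_4.\tag{14}$$
If $\|\cdot\|$ is the sum of the absolute Fourier coefficients, then
$$\|g_n\|+\|\chi_n\|\le C\eta^{n-1}\|g_1\|,\qquad n\le4.\tag{15}$$
A term $\cos m\varrho$ in $u_l$ contributes $\hat A_l'(m)\sin m\varrho$ to $g_1$, and a term $\sin m\varrho$ contributes $-\hat A_l'(m)\cos m\varrho$. Hence $\langle g_1\rangle=0$. For periodic $f$, we also have
$$\langle Vf\rangle=\sum_l\big\langle f\,(\hat A_l(0)u_l-A_l*u_l)\big\rangle.\tag{16}$$

**Case (a).** Integrating over the radii of the annulus,
$$\hat A_l(\omega)=\int2sJ_0(\omega s)\,ds,\qquad\hat A_l'(\omega)=-\int2s^2J_1(\omega s)\,ds.$$
We use $J_0(y)=O(y^{-1/2})$ and $J_1(y)=\sqrt{2/(\pi y)}\sin(y-\pi/4)+O(y^{-3/2})$. Modulo $2\pi$, we have $\omega s-\pi/4=2\pi(s-1)/\eta+O(\eta)$. Therefore
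$$\hat A_l'(\omega)=(-1)^l\frac{2\eta^{3/2}}{\pi^2}(1+O(\eta)),\qquad\hat A_l(0)-\hat A_l(\omega)=\eta+O(\eta^{3/2}),$$
and $\psi(\omega)=1+O(\eta)$. Substituting
$$\chi_1=\frac{\hat A_1'(\omega)\sin\omega\varrho-\hat A_2'(\omega)\cos\omega\varrho}{6\psi(\omega)}$$
in (16) yields
$$\langle g_2\rangle=-\frac{\eta^{5/2}}{18\pi^2}\big(1+O(\eta^{1/2})\big).$$
Moreover, $\|g_1\|=O(\eta^{3/2})$, and all frequencies of $\chi$ are $O(1/\eta)$. The claims follow from (14) and (15).

**Case (b).** Write $A=A_1$, $u=u_1$, and $\beta(m)=(\hat A(0)-\hat A(m))/\psi(m)$. Now
$$\chi_1=\frac{\hat A'(2)}{4\psi(2)}\sin2\varrho-\frac{\hat A'(4)}{4\psi(4)}\cos4\varrho,$$
so (16) gives $\langle g_2\rangle=0$. Put $U=\frac14(\beta(2)\cos2\varrho+\beta(4)\sin4\varrho)$. By (16) and the symmetry of convolution,
$$\langle g_3\rangle=\langle Ug_2\rangle=\big\langle\chi_1\,[u(A*U)-U(A*u)]\big\rangle.$$
The square bracket equals $\frac1{16}(\beta(2)-\beta(4))(\hat A(2)-\hat A(4))\cos2\varrho\sin4\varrho$. Thus
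$$\langle g_3\rangle=\frac{\hat A'(2)}{256\,\psi(2)}(\beta(2)-\beta(4))(\hat A(2)-\hat A(4)).$$
At these frequencies, $\hat A=2\eta J_0+O(\eta^2)$ and $\hat A'=-2\eta J_1+O(\eta^2)$. The values
$$J_0(2)\approx0.2239,\quad J_1(2)\approx0.5767,\quad J_0(4)\approx-0.3971,\quad J_1(4)\approx-0.0660$$
give $\langle g_3\rangle=-c_0\eta^3+O(\eta^4)$, with $c_0\approx1.363\times0.481\times0.621/32$. Since $\|g_1\|=O(\eta)$ and the frequencies are bounded, (14) and (15) finish the proof. ∎

## Appendix C: Proof of Lemma 2

Let $\sigma_s$ be the uniform probability on the circle of radius $s$. Put $h_s=\mathbf 1\{r\ge s\}$ and $\nu(ds)=2s\,ds$ on $(1,1+\eta]$. The mass of $\nu$ is at most $3\eta$. The generator of $Y^w$ is $\mathcal L=\mathcal K+\mathcal W+\mathcal V$, where $\mathcal Kf=K*f-f$, the operator $\mathcal W$ comes from the last term of (9), and
$$\mathcal Vf(x)=\iint h_s(x+z)\,(f(x+z)-f(x))\,\sigma_s(dz)\,\nu(ds).$$
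The drift is $w+b(x)$, where $b(x)=\iint z\,h_s(x+z)\,\sigma_s(dz)\,\nu(ds)=O(\eta)$.

After its first jump, the process has a density $\mu_0\le C$ supported in $B(x,2)$. Starting the clock at that jump changes $\mathbb E\int_0^{T_0}b(Y_t^w)\,dt$ by $O(\eta)$. It therefore suffices to prove
$$\Big|\frac1{T_0}\int_0^{T_0}\!\!\int\mu_tb\;dt\Big|\le Cv,\tag{17}$$
where $\mu_t$ is the density at time $t$.

We may mix $\mu_0$ with a small multiple of the density proportional to $e^{-|y-x|}$, and remove this term at the end by linearity. Then $|\log\mu_t(y)|$ grows at most linearly in $|y-x|$, uniformly for $t\le T_0$. This justifies the differentiation in Step 2.

**Step 1: An almost invariant density.** Define
$$\hat\beta_s=\frac{1-\hat\sigma_s}{1-\hat K},\qquad\hat\sigma_s(\xi)=J_0(s|\xi|).$$
The numerator and denominator are analytic in $|\xi|^2$ with simple zeros at the origin, and the denominator has no other real zero. So $\hat\beta_s$ is smooth with bounded derivatives, uniformly for $s\in[1,2]$. Furthermore,
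$$\hat\beta_s=(1-\hat\sigma_s)(1+\hat K)+\hat K^2\hat\beta_s.$$
The last term and all its derivatives are $O(|\xi|^{-3})$, hence integrable. It follows that $\hat\beta_s$ is the transform of an even signed measure with $\int(1+|z|)\,|\beta_s|(dz)\le C$.

Put $\rho=1+\rho_1$, with $\rho_1=\int\beta_s*h_s\,\nu(ds)=O(\eta)$, so that $1/2\le\rho\le2$. For integrable $f$, we have $\int\mathcal Kf=\int\mathcal Wf=0$ and
$$\int\mathcal Vf=\iint f\,(h_s-\sigma_s*h_s)\,dy\,\nu(ds)=-\int\rho_1\mathcal Kf.$$
Consequently,
$$\Big|\int\rho\,\mathcal Lf\Big|=\Big|\int\rho_1(\mathcal W+\mathcal V)f\Big|\le C\eta^2\sup_{|z|\le2}\|f(\cdot+z)-f\|_1.\tag{18}$$

**Step 2: Entropy.** We compare entropy with the first moment, an idea due to Nash [13]. Let $f=\mu_t/\rho$, $\phi=\sqrt f$, and
$$D(t)^2=\int K(z)\,\|\phi(\cdot+z)-\phi\|_2^2\,dz.$$
Since $1-\hat K\ge c\min(1,|\xi|^2)$ and $\|\phi\|_2^2\le2$, Plancherel's theorem and Cauchy–Schwarz give
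$$\|\phi(\cdot+z)-\phi\|_2+\|f(\cdot+z)-f\|_1\le C(1+|z|)D.\tag{19}$$
Set $H(t)=\int\mu_t\log f$. We have $k_w\ge K/2$, and $a\log(a'/a)\le a'-a-(\sqrt{a'}-\sqrt a)^2$ for $a,a'>0$. With (18) and (19), this gives
$$H'=\int\rho f\,\mathcal L\log f\le\int\rho\,\mathcal Lf-\tfrac14D^2\le C\eta^4-\tfrac18D^2.$$
Clearly $H(0)\le C$. The first moment of $\mu_{T_0}$ about $x$ is $O(T_0)$. Gibbs' inequality against the density proportional to $e^{-|y-x|/T_0}$ then gives $H(T_0)\ge-C\log T_0$. As $T_0=\eta^{-5}$,
$$\frac1{T_0}\int_0^{T_0}D\,dt\le C\Big(\eta^4+\frac{\log T_0}{T_0}\Big)^{1/2}\le C\eta^2.\tag{20}$$

**Step 3: Cancellation of the drift.** Write $\int\mu_tb=\int fb+\int f\rho_1b$. Since $\sigma_s$ has mean zero,
$$\int fb=\iiint z\,h_s(y)\,(f(y-z)-f(y))\,dy\,\sigma_s(dz)\,\nu(ds)=O(\eta D).$$
The term $\int f\rho_1b$ is the integral of $z'f(y)h_s(y+z)h_{s'}(y+z')$ against $dy\,\beta_s(dz)\,\sigma_{s'}(dz')\,\nu(ds)\,\nu(ds')$. Replace $f(y)$ by $\phi(y+z)\phi(y+z')$. By (19), the total error is $O(\eta^2D)$. With $g_s=\phi h_s$ and $\tilde g_s$ its unitary Fourier transform, what remains is
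$$I=-i\iiint\overline{\tilde g_s}\;\tilde g_{s'}\;\hat\beta_s\,\nabla\hat\sigma_{s'}\;d\xi\,\nu(ds)\,\nu(ds').$$

In case (b), $g_s$ does not depend on $s$. The integrand is then odd in $\xi$, so $I=0$.

In case (a), exchange $s$ with $s'$ and $\xi$ with $-\xi$. Since the $g_s$ are real, this shows that the multiplier in $I$ may be replaced by
$$\tfrac12\big(\hat\beta_s\nabla\hat\sigma_{s'}-\hat\beta_{s'}\nabla\hat\sigma_s\big).$$
This is $O(\eta)$ for $|\xi|\le1$, by smoothness in $s$. It is $O(\eta^{1/2})$ for $|\xi|\ge1$, because for $n=0,1$,
$$\big|J_n(s|\xi|)-J_n(s'|\xi|)\big|\le C\min\big(|\xi|^{-1/2},\eta|\xi|^{1/2}\big)\le C\eta^{1/2}.$$
As $\|g_s\|_2^2\le2$, we obtain $|I|\le C\eta^{5/2}$.

In both cases, $|\int\mu_tb|\le C\eta D+Cv$. Now (20) proves (17). ∎

## Appendix D: Proof of Theorem 2

**Step 1: Following a line in the plane.** Put $T=nT_0$ and $\Lambda=8C_1vT$, and let $|w|\le\Lambda/T$, which is at most $\eta$. Apply Lemma 2 to successive intervals of length $T_0$. Jumps are bounded and occur at rate at most $2$, so Doob's inequality gives
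$$\sup_{t\le T}|Y_t^w-Y_0^w-wt|\le C_1vT+CT_0\sqrt n$$
with probability at least $1/2$. Fix $n=n(\eta)$ so large that the right side is at most $\Lambda/4$, that $\Lambda\ge16$, and that $v^2T\ge1$.

For a common initial law, the relative entropy of $Y^w$ with respect to $Y^0$ on $[0,T]$ is at most
$$T\sup_x\int\frac{(k_w-k_0)^2}{k_0}\,dy=4|w|^2T.$$
For probability measures $\mathbb Q,\mathbb P$ and any event $E$, we have $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Hence $\sup_{t\le T}|Y_t^0-Y_0^0-wt|\le\Lambda/4$ with probability at least $e^{-Cv^2T}$.

**Step 2: Following a line in the graph.** Start $X^0$ at a node with $B(x_i,3\Lambda)\subset\Omega$. With probability at least $1/2$, it jumps before time $1$. At that jump, start $Y^0$ uniformly in the cell of the destination, and use the coupling of Appendix A.

The initial density of $Y^0$ is at most $C$. Since $\int k_0(x,y)\,dx\le2$, its density stays below $Ce^{2T}$. By (13), the probability that the coupling breaks within time $T$, before $Y^0$ leaves $B(x_i,2\Lambda)$, is at most $C_\eta\epsilon=o(1)$. This holds uniformly over assignments. The first jump and the cell diameters add at most $4$ to the deviation from the line. So, for large $N$,
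$$\mathbb P_i\Big(\sup_{t\le T}|X^0_t-x_i-wt|\le\Lambda/2\Big)\ge e^{-Cv^2T}.\tag{21}$$

**Step 3: Short moves.** We claim that
$$P_1(i,j)\ge c_\eta/d\qquad\text{if }|x_i-x_j|\le7\Lambda.\tag{22}$$
Place $m=O(\Lambda)$ discs of radius $1/4$ along the segment, with centers at most $1/2$ apart. Each contains at least $cd$ nodes. This gives at least $(cd)^m$ paths from $i$ to $j$ with $m+1$ jumps. The chain follows any one of them in unit time with probability at least $e^{-2}(p_0/d)^{m+1}/(m+1)!$. Summing over the paths proves (22).

**Step 4: Concatenation.** Let $y,y'$ be the projections of $x_i,x_j$ on the closed disc $B(0,\ell-4\Lambda)$. By (22), $X_1\in B(y,\Lambda/2)$ with probability at least $c_\eta$.

Choose points $y_0=y,y_1,\dots$ that advance toward $y'$ in steps of $\Lambda/2$, the last step possibly shorter, and then stay at $y'$. Suppose that $X^0$ is within $\Lambda/2$ of $y_m$. Apply (21), with $wT$ the vector from the current position to $y_{m+1}$. On that event the chain ends within $\Lambda/2$ of $y_{m+1}$, and it remains within $2\Lambda$ of that point throughout.

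Impose this for $\lceil t/T\rceil$ blocks, which has probability at least $c_\eta e^{-Cv^2t}$. Then $X^0$ is within $2\Lambda$ of $y'$ at all of its own times between $|x_i-x_j|/v$ and $t$. If $p_0(t-2)\ge|x_i-x_j|/v$, the time change gives $X_{t-1}\in B(y',2\Lambda)$. A final use of (22) proves (11). ∎

## Appendix E: Proof of Theorem 1

### 1) Bounds for every assignment

Summing (11) over $i=j$ gives, for $t\ge2$,
$$c_\eta\ell^2e^{-Cv^2t}\le\operatorname{tr}P_t\le1+Ne^{-\gamma t}.$$
At $t=\log\ell/(Cv^2)$, the left side exceeds $2$ for large $N$. Thus $\gamma\le(\log N)/t\le4Cv^2$, which is the upper bound in (3).

Next take $t=2+2C\ell/v$ in (11). Every entry of $P_t$ is at least $\alpha/N$, with $\alpha=c_\eta\ell^2e^{-C'v\ell}$. So $P_t$ contracts oscillations by the factor $1-\alpha$, and $\gamma\ge\alpha/t$. This gives the lower bound in (4).

### 2) Realizing the patterns

For $|x|\ge4$ and $|z|\le2$, we have $|x+z|=|x|+z\cdot x/|x|+O(1/|x|)$. Also $\|A_l\|_1\|h_l'\|_\infty\le C$ and $|\chi'|\le1/2$. Hence Lemma 1 gives, for both $\varrho(y)=|y|$ and $\varrho(y)=\ell-|y|$,
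$$\mathcal L\big(\varrho+\chi(\varrho)\big)(x)\le-c_0v/2+C/|x|.\tag{23}$$

In each square of the tiling, assign ranges in the proportions prescribed at its center, up to rounding. Riemann summation gives, uniformly over nodes and over $C$-Lipschitz functions $f$,
$$Gf(x_i)=p_i\int_\Omega k(x_i,y)\,(f(y)-f(x_i))\,dy+o(1).\tag{24}$$
For such $f$ and $0<\theta\le1$, Taylor's formula gives
$$Ge^{\theta f}\le e^{\theta f}(\theta\,Gf+C\theta^2).\tag{25}$$
Below, $R=1/v$, and $\theta$ is a sufficiently small constant times $v$.

### 3) The slow network

Let $\varrho(y)=\min(|y|,\ell-|y|)$ and $F=e^{\theta(\varrho+\chi(\varrho))}$. By (23)–(25), $GF\le0$ where $CR\le\varrho\le\ell/2-3$, and $GF\le C$ where $\varrho\le CR$.

Start from a node with $\varrho\le1$, and let $\tau$ be the first time that $\varrho>\ell/2-3$. Dynkin's formula gives $ce^{\theta\ell/2}\le C+C\,\mathbb E\tau$.

One of the regions $\{|y|<\ell/2\}$ and $\{|y|\ge\ell/2\}$ has stationary mass at least $1/2$. Choose the starting node in the other one. The chain cannot change regions before $\tau$, so (12) gives $\mathbb E\tau/2\le N/\gamma$. Therefore $\lambda\le CdNe^{-\theta\ell/2}$. As $dN\le\ell^6$, the upper bound in (4) follows.

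### 4) The fast network

*Lyapunov function.* Let $\varphi(0)=0$, and let $\varphi'$ be continuous and piecewise linear, as follows. It rises from $0$ to $2$ on $[0,R/4]$, equals $2$ until $R-5$, falls to $1$ at $R+5$, and then stays at $1$. Let $\zeta$ equal $0$ up to $R-1$ and $1$ from $R$ on, and be linear in between. Put
$$\Phi(x)=\varphi(|x|)+\zeta(|x|)\chi(|x|)\ge0.$$
There are three regions.

- For $|x|\le R-3$, only $K$ and $\varphi$ contribute. The Hessian of $\varphi(|x|)$ is at most $8/R$ times the identity, so $\mathcal L\Phi\le Cv$.
- For $R-3\le|x|\le R+5$, the function $\varphi$ is concave on $[|x|-1,|x|+1]$, with $\varphi''=-1/10$ on the left half. So $K$ acting on $\varphi$ contributes at most $-1/160+O(v)$. All other terms are $O(\eta)$, and $\mathcal L\Phi\le0$.
- For $|x|\ge R+5$, the function $\varphi(\varrho)-\varrho$ is at its maximum, so $\mathcal L\Phi$ obeys the bound (23).

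Near the boundary, $\Phi$ increases radially. Restricting the integral to $\Omega$ therefore only lowers it. By (24),
$$G\Phi\le Cv\ \text{ everywhere},\qquad G\Phi\le-cv\ \text{ for }|x|\ge CR.\tag{26}$$
For $F=e^{\theta\Phi}$, (25) now gives $GF\le-cv^2F+Cv^2$. Thus $P_tF\le aF+b$ for all $t\ge R^2$, with $a<1$ and $b$ independent of $\eta$. The set $\{F\le4b/(1-a)\}$ lies in a disc $B(0,CR)$. To apply Lemma 3, it remains to couple two chains started in this disc.

*Reaching the center.* If $|x_i|>R/4$, at least $cd$ neighbors of $i$ are closer to the center by $1/2$ or more. Hence $\sum_{j\ne i}G_{ij}(\Phi(x_j)-\Phi(x_i))^2\ge c$. Put $W=e^{-mv\Phi}\le1$, for a large constant $m$. For small $\eta$, (26) gives
$$GW\ge v^2(cm^2-Cm)W\ge v^2W\qquad\text{for }|x|>R/4.$$
Let $\tau$ be the hitting time of $\{|x|\le R/4\}$. Optional stopping gives $W(x_i)\le\mathbb P_i(\tau\le t)+e^{-v^2t}$. Since $W\ge c$ on $B(0,CR)$, there is $t_1=O(R^2)$ such that $\mathbb P_i(\tau\le t_1)\ge c$ throughout that disc.

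*Meeting at the center.* In $B(0,R-2)$, all ranges equal $1$ and $p_i=p+O(\epsilon)$, where $p=(1-1/M)^d\in[p_0,1]$. By (13), over times $O(R^2)$ and up to probability $o(1)$, the chain there follows a random walk with jump density $K$ and rate $p$.

Fix a small constant $\delta>0$. By Donsker's theorem, this walk, started in $B(0,R/4)$, has probability at least $c(\delta)$ of staying in $B(0,R/2)$ and ending in $B(0,\delta R)$. This is uniform over durations in $[R^2,t_1+R^2]$, once $R$ is large. So two independent chains started in $B(0,CR)$ are both in $B(0,\delta R)$ at time $t_1+R^2$ with probability at least a constant.

Run them for a further time $\delta R^2$. By the central limit theorem in total variation, which applies because the jumps have a density, the laws of the two walks are within $C\sqrt\delta$ for large $R$. Each walk leaves $B(0,R/2)$ with probability at most $C\delta$. Choosing $\delta$ small, and then $\eta_0$ small, we can make the chains agree with conditional probability at least $1/2$.

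*Conclusion.* Lemma 3 applies to $P_{t_2}$, where $t_2=t_1+(1+\delta)R^2=O(v^{-2})$, with constants independent of $\eta$ and $N$. Applying the contraction to a nonconstant eigenvector gives $e^{-\gamma t_2}\le1-c$. Hence $\gamma\ge cv^2$, which is the lower bound in (3). Iterating the contraction and using $F\le e^{Cv\ell}$ also gives (5). ∎
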